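# Profit Reallocation against Competing Resellers on Undirected Networks with Known Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whoever buys data can resell it, so every sale creates a competitor. In well-connected markets this competition is known to leave the originator of the data with almost nothing. *Profit reallocation* shares each payment along the chain through which the copy was obtained. Its equilibrium effects have been analyzed on fixed chains and trees, where sellers never compete.

We show that profit reallocation can neutralize this competition on every connected undirected network. There are at most $N$ buyers, whose valuations are positive and known to the traders but not to the platform. We first study a posted-price game in which older sellers move first and buyers can take an offer to a rival. A profit reallocation mechanism (PRM) that knows only $N$ and the discount factor $\delta$ gives the originator a fraction of the total value arbitrarily close to $\delta^{N-1}$, the best possible worst-case guarantee. This holds in every pure subgame perfect equilibrium that treats disconnected groups of buyers separately. The equilibrium trading trees are exactly the depth-first search trees of the network. In the same game, with shares indexed by position in the chain, budget-balanced PRMs guarantee at most $1/N$, and on directed acyclic networks no PRM guarantees more than $4/(N+2)$.

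Finally, we turn to random-matching bargaining, where the known negative results were proved. With valuations in a known range, and with patience and seller bargaining power close enough to one, a PRM gives the originator a $1-\varepsilon$ fraction in some Markov perfect equilibrium on every connected undirected network.

## 1 Introduction

Data is expensive to create and free to copy. As Arrow [2] observed, its creator therefore has trouble getting paid: the first customer can undercut her in selling to the second, and every customer would rather be second. Banning resale is costly, because many users can be reached only through intermediaries.

Ma et al. [8, 9] study a different instrument. A platform records where each copy came from and divides each payment among the buyer's upstream suppliers. For positive and homogeneous valuations, they prove that such reallocation weakly expands trade on a fixed tree. In a tree, however, each buyer has a single possible supplier, so Arrow's problem does not arise. They leave open what happens when the topology is endogenous or is a directed acyclic graph [9].

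The literature that does allow competition is pessimistic. In the equilibria studied by Polanski [12] and Manea [10], sellers profit only across links that lie on no cycle. Ali, Chen-Zion and Lillethun [1] show that on the complete network, with frequent offers, the originator earns at most one buyer's value in every Markov equilibrium. Their remedy is an equilibrium in which the originator collects prepayments directly from the buyers. It is developed for the complete network.

We show that a sharing rule alone suffices on every connected undirected network, provided that valuations are positive and known to the traders and that trading is frequent. The platform forbids no sale and knows neither the network nor the valuations.

The obstacle is that a PRM pays only the buyer's ancestors. It can persuade a player not to undercut her descendants, but it offers nothing to a rival in another branch. A depth-first search (DFS) tree has no such rivals, since every edge of the network joins an ancestor to a descendant. We design shares under which the players choose to build such a tree. Each player's share *grows* with her distance from the sale, so she would rather let a descendant sell than sell herself. Buyers then gain nothing by waiting, because a competing branch never appears.

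Our contributions are as follows.

- **An optimal guarantee (Section 4).** In the posted-price game of Section 3, a PRM tuned to $N$ and $\delta$ gives the originator nearly a $\delta^{N-1}$ fraction of the total value in every equilibrium, as defined there. No PRM guarantees more, and the fraction tends to one as $\delta\to1$. The equilibrium trees are exactly the DFS trees.
- **Two impossibility results (Section 5).** In that game, every budget-balanced PRM has an equilibrium in which the market stops after one sale. Every PRM has a bad equilibrium on some directed acyclic network of depth at most two.
- **A result for the standard bargaining model (Section 6).** Under random matching, with valuations in a known range, patient players and strong sellers, a PRM supports almost full appropriation in some Markov perfect equilibrium on every connected undirected network.

## 2 Related Work

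**Profit reallocation.** Xin et al. [16] propose geometric sharing along a resale chain (TBDS). Ma et al. [8, 9] introduce general PRMs, compute their equilibria and compare them with no reallocation. We keep their two constraints, Path Only and Budget Feasibility. Their models have private valuations and no competition, while ours has competition and commonly known valuations. Neither contains the other.

**Resale of information.** Muto [11] studies how consumption externalities can deter resale. The closest works to ours are [1, 10, 12], which also assume complete information. In all three, the seller keeps the entire price. To our knowledge, no earlier rule restores the originator's profit on arbitrary undirected networks without knowing the network.

**Sharing rules and incentives.** Rewards along a path are used in multi-level marketing [4] and to induce nodes to inform their future competitors [3]. Financial stakes in rivals are known to soften competition [13]. Our need to withhold money resembles Holmström's budget breaking [6]. The proofs use the classical description of DFS trees [15] and the technique of Shaked and Sutton [14] of bounding the supremum of a player's equilibrium payoffs.

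## 3 Model

### 3.1 Data Trading on a Network

The players are the vertices of a connected undirected graph $G$. The originator $r$ holds the data. There are at most $N$ other players, called buyers, where $N\ge2$. Buyer $j$ has valuation $v_j>0$. We write $V(S)=\sum_{j\in S}v_j$, and $V$ for the total value of all buyers. The graph and the valuations are common knowledge among the players.

A player who has the data is a *holder* and may sell copies to her neighbors. The sales made so far form the *provenance tree* $T$, rooted at $r$. We use the following notation.

- $\mathrm{Parent}(j)$ is $j$'s supplier, and $d_j$ is $j$'s depth, with $d_r=0$.
- $\mathrm{Desc}(j)$ is the set of strict descendants of $j$, and $\mathrm{Subtree}(j)=\mathrm{Desc}(j)\cup\{j\}$.
- $a\preceq b$ means that $b\in\mathrm{Subtree}(a)$.

A spanning tree rooted at $r$ is a *DFS tree* if every edge of $G$ joins an ancestor to a descendant. These are the trees that depth-first search from $r$ can produce [15].

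### 3.2 Game Dynamic

A *market* is a connected component $C$ of the subgraph induced by the non-holders. Its *sellers* are the holders with a neighbor in $C$.

**Definition 1 (Posted-price game).** In each period $t=0,1,\dots$, every market holds one round. Its sellers take turns in the order in which they obtained the data, oldest first. The turn of seller $i$ runs as follows.

1. Seller $i$ passes, or posts a price $p$ to one neighbor $j\in C$.
2. If a price is posted, $j$ may send a binding bid $q$ to one other seller adjacent to $j$. If that seller accepts, she supplies $j$ at price $q$.
3. If no bid is accepted, $j$ either buys from $i$ at price $p$ or declines and stays in the market.

The round ends at the first sale or after the last turn. After a sale to $j$, the components of $C\setminus\{j\}$ are markets from the next period on. Prices and bids lie in $[0,V]$, and all moves are observed.

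Step 2 is the source of competition. Any spanning tree of $G$ can result from this game.

### 3.3 Profit Reallocation Mechanism

The platform sees only chains of provenance, so shares are indexed by depth.

**Definition 2 (PRM).** A PRM is an array $\pi(\ell,k)\ge0$, for $0\le k<\ell\le N$, such that $\sum_k\pi(\ell,k)\le1$ for every $\ell$. When a buyer at depth $\ell$ pays $p$, her ancestor at depth $k$ receives $\pi(\ell,k)\,p$.

The direct seller's share $\pi(\ell,\ell-1)$ is her *commission*. A PRM is *budget-balanced* if every row sums to one. The *baseline* is the PRM whose commissions all equal one.

### 3.4 Utility and Solution Concept

Let $\delta\in(0,1)$ be the discount factor. If each purchaser $j$ buys in period $t_j$ at price $p_j$, then

$$
u_i=\delta^{t_i}(v_i-p_i)+\sum_{j\in \mathrm{Desc}(i)}\delta^{t_j}\,\pi(d_j,d_i)\,p_j .
$$

The first term is absent for $r$, and a buyer who never buys gets $0$. We call the sum player $i$'s *income*.

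An *equilibrium* is a pure subgame perfect equilibrium in which play in a market depends only on the history of that market and of the markets from which it descends. Thus strategies may depend on history, but they do not link parallel markets.

Let $\Gamma(C,T)$ be the game formed by market $C$ and its successors, counting only sales within $C$ and measuring time from the current round. Utilities add across markets, so an equilibrium induces an equilibrium of every such game. A buyer can always refuse to trade. Hence her equilibrium utility is nonnegative from the start of any turn. Budget feasibility then gives

$$
u_r\le\sum_{j\text{ buys}}\delta^{t_j}v_j. \tag{1}
$$

**Lemma 1 (Existence).** Fix a PRM and a game $\Gamma(C,T)$. For each possible supplier and buyer of the next sale, fix an equilibrium of every resulting market. Then $\Gamma(C,T)$ has an equilibrium with these continuations. In particular, equilibria exist.

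Proofs not given in the main text appear in Appendix A.

**Definition 3 (Guarantee).** The guarantee $g(\pi)$ is the infimum of $u_r/V$ over all connected undirected graphs with at most $N$ buyers, all positive valuations and all equilibria.

## 4 Equilibrium under the Accruing Mechanism

### 4.1 The Mechanism and Its Guarantee

**Definition 4 (Accruing mechanism).** For $0<c<1/\delta-1$, set

$$
\lambda=\frac1\delta-c>1,\qquad \rho=\lambda^{1-N}\Big(1-c\sum_{k=0}^{N-2}\lambda^k\Big).
$$

When $\rho>0$, which holds for all small $c$, the accruing mechanism $\pi^c$ is

$$
\pi^c(\ell,0)=\rho\,\lambda^{\ell-1},\qquad \pi^c(\ell,k)=c\,\lambda^{\ell-k-1}\quad(k\ge1).
$$

The row sums increase with $\ell$ and equal one at $\ell=N$, so $\pi^c$ is a PRM. Every reseller earns commission $c$, and every share is multiplied by $\lambda$ at each further resale.

**Theorem 1.** Consider the posted-price game under $\pi^c$, on any connected undirected graph with at most $N$ buyers and positive, commonly known valuations.

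1. In every equilibrium, each buyer $j$ buys in period $d_j-1$ at price $v_j+\delta c\,V(\mathrm{Desc}(j))$ and has utility $0$. The originator's utility is $\rho V$.
2. The provenance trees that arise in equilibrium are exactly the DFS trees of $G$.

Moreover, $g(\pi^c)=\rho\to\delta^{N-1}$ as $c\to0$, and every PRM has $g(\pi)\le\delta^{N-1}$.

When $(N-1)(1-\delta)<\delta$, a convenient choice is $c=(1-\delta)/(2\delta)$. Then $\lambda=1+c$, and

$$
\rho=2\lambda^{1-N}-1\ \ge\ 1-2c(N-1)=1-(N-1)\frac{1-\delta}{\delta}. \tag{2}
$$

**Example 1.** Let $G$ be a triangle on $r,a,b$, with $v_a=v_b=1$. The originator sells to $a$ at price $1+\delta c$, and then $a$ posts price $1$ to $b$. If $b$ bids $q\le1$ to the originator, she refuses, because the bid earns her $\rho q$ while the sale by $a$ earns her $\rho\lambda$. Her utility is $\rho(1+\delta c)+\delta\rho\lambda=2\rho$.

### 4.2 Equilibrium Simplification

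A market is *ordered* if its sellers lie on a single path from the root in $T$. They then move in order of depth, and the deepest seller moves last. The initial markets are ordered, since $r$ is their only seller.

**Lemma 2.** If the deepest seller $s$ of an ordered market $C$ sells to $j$, then every component of $C\setminus\{j\}$ is an ordered market with deepest seller $j$. If everyone buys, each from the deepest seller of her market, then the final tree is a DFS tree.

*Proof.* Since $C$ is connected, each component of $C\setminus\{j\}$ contains a neighbor of $j$. Its other sellers were sellers of $C$, so they are ancestors of $j$.

For the second claim, take an edge $\{i,m\}$ where $i$ obtains the data first. When $m$ buys, $i$ is a seller of her market. Hence $i\preceq\mathrm{Parent}(m)$. ∎

The next lemma explains the choice $\lambda+c=1/\delta$. A buyer's price includes her future income, and this markup together with the growth of shares exactly offsets discounting. For a play of $\Gamma(C,T)$ under $\pi^c$ and a player $j\in C$ who buys, define

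$$
X_j=\sum_{m\in\mathrm{Subtree}(j)}\lambda^{d_m-d_j}\,\delta^{t_m}p_m\ \ge 0 .
$$

**Lemma 3.** If $u_m\ge0$ for all $m\in\mathrm{Desc}(j)$, then $X_j\le\sum_{m\in\mathrm{Subtree}(j)}(\delta^{t_j}v_m-u_m)$.

*Proof.* Let $Z_j$ be the sum of $X_m$ over the children $m$ of $j$. Then

$$
X_j=\delta^{t_j}p_j+\lambda Z_j,\qquad u_j=\delta^{t_j}(v_j-p_j)+cZ_j. \tag{3}
$$

Adding these gives $X_j=\delta^{t_j}v_j-u_j+Z_j/\delta$. By recursion,

$$
X_j=\sum_{m\in\mathrm{Subtree}(j)}\delta^{-(d_m-d_j)}\big(\delta^{t_m}v_m-u_m\big).
$$

Each resale takes at least one period, so $t_m-(d_m-d_j)\ge t_j$. Also $\delta^{-(d_m-d_j)}u_m\ge u_m$. ∎

Let $C$ be ordered with deepest seller $s$. For a seller $a$, let $y_a$ be her income from $C$ divided by $\pi^c(d_s+1,d_a)$. Maximizing income is the same as maximizing $y_a$. Call $j\in C$ an *entry* if her supplier is one of the current sellers of $C$. Then

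$$
y_a=\sum_{\text{entries }j:\ a\preceq\mathrm{Parent}(j)}\lambda^{\,d_{\mathrm{Parent}(j)}-d_s}\,X_j. \tag{4}
$$

**Lemma 4.** Consider a play of an ordered market in which $u_m\ge0$ for all $m\in C$. For all sellers $a$ and $b$:

- (a) if $a\preceq b$, then $y_a\ge y_b$;
- (b) $y_a\le V(C)-\sum_{m\in C}u_m$;
- (c) if the first round does not end with a sale by $s$, then $y_a\le V(C)/\lambda$.

*Proof.* The terms of (4) are nonnegative, which gives (a). The subtrees of the entries are disjoint and the coefficients in (4) are at most one, so Lemma 3 gives (b).

In case (c), each entry either has a supplier above $s$ or buys in a later period. The former contributes a factor of at most $1/\lambda$ in (4). The latter contributes a factor of at most $\delta<1/\lambda$ in Lemma 3. ∎

### 4.3 Proof of Theorem 1

We prove the following claim by induction on $|C|$.

> In every equilibrium of an ordered market $C$, this market and each of its successors end their first round with a sale by their deepest seller. Moreover, $u_m=0$ for all $m\in C$, and $y_a=V(C)$ for every seller $a$.

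Let $s$ be the deepest seller. For $j\in C$, write

$$
W_j=V(C\setminus\{j\}),\qquad P_j=v_j+\delta cW_j .
$$

When $|C|=1$ there are no successors and $W_j=0$, so the argument below also covers the base case.

*Step 1: the payoffs from a sale in the current round.* Suppose $s$ sells to $j$ at price $p$. By Lemma 2 and induction, all other members of $C$ become descendants of $j$ and get utility zero, and $Z_j=\delta W_j$. By (3) and (4), for every seller $a$,

$$
u_j=P_j-p,\qquad y_a=p+\lambda\delta W_j=V(C)-(P_j-p). \tag{5}
$$

Suppose instead that another seller supplies $j$ at price $q$. The successor markets need not be ordered, but their buyers still get nonnegative utility. Let $Z'$ be the sum of $X_m$ over the entries other than $j$. These entries and the children of $j$ buy in later periods and have disjoint subtrees. Lemma 3 therefore gives $Z_j+Z'\le\delta W_j$. Hence, for every seller $a$,

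$$
u_j\le P_j-q,\qquad y_a\le\frac{q+\lambda Z_j}{\lambda}+Z'\le\frac{q+\lambda\delta W_j}{\lambda}. \tag{6}
$$

The bound $Z_j\le\delta W_j$ also holds if $j$ buys in a later round. Thus $u_j\le P_j$ in every equilibrium.

*Step 2: the deepest seller is not undercut.* Fix a neighbor $j\in C$ of $s$. Let $M$ be the supremum of $u_j$ over all equilibria of $\Gamma(C,T)$. Then $0\le M\le P_j$, so $\delta M<P_j$.

Consider the turn of $s$ in the first round, after any history. Suppose she posts to $j$ a price $p$ with $0<p<P_j-\delta M$. Hers is the last turn, so declining gives $j$ at most $\delta M$, while buying gives $P_j-p>\delta M$. Therefore $j$ buys whenever no bid has been accepted.

By (5) and (6), a rival strictly prefers to reject any bid $q\le p$. An accepted bid $q>p$ would leave $j$ with less than $P_j-p$, so she makes no such bid. Hence $s$ sells at price $p$. Letting $p$ approach $P_j-\delta M$ in (5), we find that equilibrium play from the turn of $s$ satisfies

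$$
y_s\ge V(C)-\delta M.
$$

*Step 3: older sellers can wait.* Suppose that equilibrium play from seller $b$'s turn always gives $y_b\ge V(C)-\delta M$. The preceding seller $a$ can pass, and by Lemma 4(a) she then gets $y_a\ge y_b$. So the same bound holds for $a$ from her own turn. Working backward, the oldest seller $a$ has $y_a\ge V(C)-\delta M$ in every equilibrium.

*Step 4: buyers cannot gain by waiting.* By Lemma 4(b), every equilibrium satisfies $u_j\le\sum_{m\in C}u_m\le\delta M$. Taking the supremum gives $M\le\delta M$, so $M=0$. Thus all buyers get zero and the oldest seller gets $V(C)$.

By Lemma 4(c), the first round ends with a sale by $s$, say to $j'$. By (5), the price is $P_{j'}$ and every seller has $y_a=V(C)$. Lemma 2 and induction handle the successors. This proves the claim.

*Step 5: conclusion.* Apply the claim to the initial markets. The originator earns $\pi^c(1,0)V(C)=\rho V(C)$ from each. When $j$ buys, the rest of her market becomes $\mathrm{Desc}(j)$, which gives the stated price. No round ends without a sale, so $t_j=d_j-1$. By Lemma 2 the final tree is a DFS tree. Appendix A.2 shows that every DFS tree occurs.

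Definition 4 gives $\rho\to\delta^{N-1}$ as $c\to0$. For the upper bound, take a path with $N$ buyers and $r$ at one end. Let all valuations except the last tend to zero. The last buyer cannot buy before period $N-1$, so (1) gives $g(\pi)\le\delta^{N-1}$ for every PRM. ∎

## 5 Comparison between PRMs

### 5.1 Comparison with Budget-Balanced Mechanisms

The accruing mechanism has growing shares and small commissions, and it withholds some money. We show that each feature is needed.

Call a depth $\ell$ *deferring* if $\pi(\ell,k)>\pi(k+1,k)$ for all $0\le k\le\ell-2$. At such a depth, every indirect ancestor receives a larger share than she would as the direct seller. Depth $1$ is deferring vacuously. Let $L(\pi)$ be the largest deferring depth.

**Theorem 2.** Consider the posted-price game on the complete graph with $N$ buyers of value $1$, for any $\delta\in(0,1)$.

1. Every PRM has an equilibrium with at most $L(\pi)$ sales. Hence $g(\pi)\le L(\pi)/N$. In particular, $g(\pi)\le1/N$ if $\pi$ is budget-balanced.
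2. Let $\pi$ be budget-balanced with positive commissions. Then $u_r\le1$ in every equilibrium in which, at every history, a seller posts a price only if the ensuing play gives her positive income.
3. Under the baseline, $u_r\le1$ in every equilibrium.

*Proof Sketch.* Budget balance forces $\pi(1,0)=1$, so the originator is always willing to take a sale away from a reseller. A reseller with no descendants is likewise willing to take a sale away from anyone else. The last buyer therefore pays nothing, and the argument unravels back to the second sale. ∎

Part 2 covers TBDS [16], the uniform rule AVE of [8, 9], and any fixed royalty below 100% paid to the originator with the remainder going to the seller.

**Corollary 1 (Commissions must be small).** If $g(\pi)\ge1-\varepsilon$, then $L(\pi)\ge(1-\varepsilon)N$ and $\sum_{k=1}^{L(\pi)-1}\pi(k+1,k)\le\varepsilon$.

*Proof.* The first claim is Theorem 2(1). A network with one buyer shows that $\pi(1,0)\ge1-\varepsilon$. For $L=L(\pi)$, we have $\sum_{k=0}^{L-1}\pi(k+1,k)\le\sum_k\pi(L,k)\le1$. ∎

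With the choice of $c$ in (2), the resellers' commissions sum to $c(N-1)\ge(1-\rho)/2$. This is within a factor of two of the bound.

**Corollary 2 (Welfare).** Suppose the originator decides before period $0$ whether to create the data at cost $\kappa$. Under $\pi^c$, the players' total utility net of this cost is within $(1-\rho)V$ of the first best in every equilibrium. Under the baseline, in the instance of Theorem 2, the data is never created if $\kappa>1$.

*Proof.* By Theorem 1, net total utility is $\max\{\rho V-\kappa,0\}$. The first best is at most $\max\{V-\kappa,0\}$. The second claim follows from Theorem 2(3). ∎

### 5.2 Directed Acyclic Networks

Now let sales follow the arcs of a directed graph. Markets are the weakly connected components of the non-holders, and their sellers are the holders with an arc into them. Lemma 1 and (1) still hold. Lemma 2 fails, because a new holder may be unable to reach the rest of her market.

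**Theorem 3.** Let $N\ge3$ and $\delta\in(0,1)$. For every PRM there is a directed acyclic network of depth at most two, with at most $N$ buyers, all reachable from $r$ and with positive valuations, on which the posted-price game has an equilibrium with $u_r\le 4V/(N+2)$.

*Proof Sketch.* The originator has two distributors, and both can serve all the final customers. After selling to one distributor, she cannot commit to delaying the sale to the other. The customers anticipate this and wait for the distributors to compete. ∎

## 6 Robustness under Random Matching

Theorem 1 uses the order of turns and the exact value of $\delta$. We now drop both and work in the type of market studied in [1, 10].

In the *random-matching game*, one edge of $G$ is drawn uniformly at random in each period. If it joins a holder to a non-holder, the holder is the proposer with probability $\theta$, and otherwise the non-holder is. The proposer passes or names a price in $[0,V]$, which the other party accepts or rejects. Utilities are as before.

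A *Markov perfect equilibrium* is a subgame perfect equilibrium, possibly mixed, in which behavior depends only on the provenance tree and on the current period's events. Ali et al. [1] use Nash bargaining with seller weight $\theta$. We use its random-proposer form, because under a PRM the two parties do not transfer utility one for one.

**Theorem 4.** For every $N$, $H\ge1$ and $\varepsilon\in(0,1)$, there are $\zeta>0$ and a PRM with positive shares such that the following holds. Let $G$ be any connected undirected graph with at most $N$ buyers and commonly known valuations in $[1,H]$. Let $\theta\in[1-\zeta,1]$ and $\delta\in[1-\zeta,1)$. Then the random-matching game has a Markov perfect equilibrium in which everyone buys almost surely, the provenance tree is a DFS tree, and the originator's expected utility is at least $(1-\varepsilon)V$.

The theorem covers a fixed $\theta<1$ near one with $\delta\to1$. In that regime, without reallocation, the originator earns at most one buyer's value on the complete graph with equal valuations [1]. Unlike Theorem 1, it asserts only that a good equilibrium exists. The proof also needs $\zeta$ to be exponentially small in $N$.

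*Proof Sketch.* Make all shares at depth $\ell$ proportional to $1-\eta^\ell$, for a small $\eta$. First allow only the deepest sellers to trade, and solve this restricted game. Buyers earn almost nothing in it, and each holder earns almost as much as she could from any spanning tree. A sale by any other seller lowers that seller's upper bound by a fixed margin. The restriction can therefore be removed. ∎

## 7 Conclusion

When valuations are positive and known to the traders, payments along the chain of provenance can neutralize competition from resale on every connected undirected network. The tree that earlier work takes as given then arises in equilibrium, as a DFS tree. In the posted-price game, a good guarantee requires giving up exact budget balance, and no good guarantee extends to directed acyclic networks.

The main open problem is to combine competition with the private valuations of [9]. We have also assumed verified identities and no payments outside the platform. Finally, we do not know how much a PRM can recover when buyers have substantial bargaining power.

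## Appendix A. Omitted Proofs

Payoffs are bounded and discounted, so it suffices throughout to check one-shot deviations.

### A.1 Proof of Lemma 1: Existence

We use Harris's theorem [5]. It gives a pure subgame perfect equilibrium in any perfect-information game with finitely many players, compact metric action sets that vary continuously with the history, and payoffs that are continuous in the product topology.

Stop $\Gamma(C,T)$ at its first sale, and add the payoffs of the fixed continuations. Action sets are compact and depend only on the discrete part of the history. Payoffs are affine in the sale price, bounded and discounted, so they are continuous. An equilibrium of the stopped game, followed by the fixed continuations, is an equilibrium of $\Gamma(C,T)$. Existence follows by induction on $|C|$. ∎

### A.2 Completion of Theorem 1: Every DFS Tree Occurs

In a DFS tree, the subtrees of the children of $i$ are the connected components of $\mathrm{Desc}(i)$ in $G$. So, by induction, it suffices to show the following. In an ordered market, for any fixed continuation equilibria, the deepest seller $s$ can sell to any prescribed neighbor $j\in C$ in equilibrium.

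In every round and after every history, let the older sellers pass. Let $s$ post $P_j$ to $j$, and let $j$ buy without bidding. A turn without a sale then leaves every buyer with continuation utility zero. After any other posted price, play a subgame perfect equilibrium of the rest of the turn, which exists by [5].

Facing $P_j$, buyer $j$ is indifferent between buying and declining, and we let her buy also after a rejected bid. Rivals respond optimally to bids. By (5) and (6), a bid $q\le P_j$ is rejected, and an accepted bid $q>P_j$ gives $j$ negative utility. So her behavior is optimal.

Each seller obtains $y_a=V(C)$. After any other move on her turn, all buyers still get nonnegative utility, so Lemma 4(b) shows that she cannot gain. ∎

### A.3 Proof of Theorem 2: Complete Networks

There is always a single market. Let $h$ be the number of holders, including $r$.

*Part 1.* Write $L=L(\pi)$. We show by downward induction that for $h>L$ there is an equilibrium in which every seller always passes. All continuation payoffs are then zero, whether or not a sale occurs in the current turn.

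Suppose seller $i$ deviates and posts $p$ to $j$. In step 3, let $j$ buy if and only if $p\le1$. Let a rival accept a bid whenever accepting is weakly better for her than rejecting. There are two cases.

- Suppose $p>1$, or some other holder is not an ancestor of $i$. Then some rival earns nothing by rejecting, so she accepts a bid of $0$. Let $j$ make that bid.
- Otherwise $p\le1$ and the holders form a path ending at $i$. A purchase from $i$ would place $j$ at depth $h>L$. This depth is not deferring, so $\pi(h,k)\le\pi(k+1,k)$ for some $k\le h-2$. The holder at depth $k$ would accept the bid $p$. The set of bids that some rival accepts is closed, and we let $j$ make the lowest one. It is at most $p$, so this is optimal for her.

In both cases $i$ earns nothing, so passing is optimal. Lemma 1 extends these equilibria to the states with $h\le L$. At most $L$ sales occur, and (1) gives $u_r\le L$.

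If $\pi$ is budget-balanced, then $\pi(1,0)=1\ge\pi(\ell,0)$ for all $\ell$. Hence $L=1$.

*Parts 2 and 3.* Each class of equilibria in the statement is closed under passing to subgames. We show by downward induction that, from any state with $h\ge2$, all prices paid in equilibrium are zero.

Fix such a state. By induction, only the next sale can have a positive price. So a buyer who makes that purchase at price $x$ gets $1-x$, and each holder's income is her share of $x$. Let $Q$ be the supremum, over equilibria in the class, of the discounted price of the next sale, taken as zero if there is none.

We claim that from the start of each turn of the first round, this discounted price is at most $\delta Q$. The bound holds after the last turn, by the definition of $Q$. Working backward, consider the turn of seller $i$. If it ends without a sale, the bound is inherited. So suppose that $i$ posts $p$ to $j$ and the turn ends in a sale at price $x>\delta Q$.

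- Suppose some holder $b\ne i$ has no descendants. She earns from the next sale only if she makes it. Rejecting a bid therefore gives her at most $\pi(d_b+1,d_b)\,\delta Q$. Her commission is positive, so she accepts every bid in $(\delta Q,x)$.
- Otherwise the holders form a path ending at $i\ne r$. The originator earns $q$ by accepting a bid $q$, and at most $\max\{\pi(h,0)p,\delta Q\}$ by rejecting it. Under the baseline, $\pi(h,0)=0$. In Part 2, $i$ must earn positive income, so she is the supplier and $x=p$; also $\pi(h,0)\le1-\pi(h,h-1)<1$. Either way the maximum is below $x$, and the originator accepts some bid below $x$.

In both cases $j$ has a profitable deviation, a contradiction. Hence $Q\le\delta Q$, so $Q=0$.

It follows that the first buyer expects no income and pays at most $1$. Hers is the only payment that can be positive. ∎

### A.4 Proof of Theorem 3: Directed Acyclic Networks

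If $\pi(1,0)=0$, a single arc gives $u_r=0$. Otherwise let $K=2/\pi(1,0)\ge2$. Take two distributors $a,b$ of value $K$ and $N-2$ customers of value $1$. Arcs go from $r$ to both distributors, and from each distributor to every customer. Then $V\ge N+2$. We construct the equilibrium backward.

*Both distributors hold the data.* Each remaining customer is a separate market. Each distributor posts price $0$ on her turn and accepts every bid. After any posted price, the customer bids $0$ to the other distributor, and she acts optimally if step 3 is reached. Neither distributor is an ancestor of the other, so rejecting a bid earns nothing. This is an equilibrium, and each customer gets the data at once for free.

*Only $a$ holds the data.* The case of $b$ is symmetric. No buyer has two sellers, so there are no bids. The strategies are as follows.

- The originator posts $K$ to $b$, who buys at any price up to $K$.
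- If $b$ has not bought and a customer remains, $a$ posts $1-\delta^2$ to a customer. Customers buy at any price up to $1-\delta^2$.

Distributor $b$ earns no income from the data and gets zero by waiting, so her rule is optimal. A customer who declines gets the data for free two periods later, which is worth $\delta^2$. So her rule is optimal too. Distributor $a$ earns nothing after the current round, so she does best to charge the highest acceptable price.

The originator earns $\pi(1,0)K=2$ by selling now, and less at a lower price. By delaying she earns at most $(1-\delta^2)+2\delta\le2$. Her rule is therefore optimal.

*Neither distributor holds the data.* Apply Lemma 1 with the continuations above. The first distributor expects no income, so she pays at most $K$. Hence $u_r\le2\pi(1,0)K=4\le4V/(N+2)$. ∎

### A.5 Proof of Theorem 4: Random Matching

Set $\eta=\varepsilon/(2NH)$ and $w_\ell=1-\eta^\ell$. For $0<\zeta\le1/(2N)$, use the PRM

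$$
\pi(\ell,0)=(1-N\zeta)\,w_\ell,\qquad \pi(\ell,k)=\zeta\,w_\ell\quad(k\ge1).
$$

We write $o(1)$ for a quantity that tends to zero as $\zeta\to0$, with $N,H,\varepsilon$ fixed, uniformly over all graphs, valuations, $\theta$ and $\delta$ in the statement.

A *link* at a tree $T$ is an edge $e=(i,j)$ from a holder $i$ to a non-holder $j$. Write $w_e=w_{d_i+1}$, and write $T+e$ for the tree after a sale on $e$. Call $T$ *ordered* if all its markets are ordered. A link is *forbidden* if $T$ is ordered and $i$ is not the deepest seller of $j$'s market. All other links are *allowed*.

Let $x_i(T)$ denote player $i$'s expected continuation utility at the start of a period. For a holder $a$, put $y_a=x_a/\sigma_a$, where $\sigma_r=1-N\zeta$ and $\sigma_a=\zeta$ otherwise.

**Step 1: a profile that is optimal on allowed links.** We work backward over trees. Let $\Delta_T$ be the set of nonnegative payoff vectors whose sum is at most the total value of the non-holders at $T$. Suppose $x(T+e)\in\Delta_{T+e}$ is known for every link $e$. For a candidate $x\in\Delta_T$ and a link $e=(i,j)$, the reservation prices of the buyer and the seller are

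$$
\bar p_e=v_j+\delta x_j(T+e)-\delta x_j,\qquad
\underline p_e=\max\Big\{0,\ \frac{\delta\,(x_i-x_i(T+e))}{\sigma_iw_e}\Big\}.
$$

On an allowed link, the trade probability $\tau_e$ is $1$ if $\bar p_e>\underline p_e$, is $0$ if $\bar p_e<\underline p_e$, and is arbitrary at equality. On a forbidden link, $\tau_e=0$. When trade occurs, the price is $\bar p_e^{\,+}=\max\{\bar p_e,0\}$ if the seller proposes, and $\min\{\underline p_e,\bar p_e^{\,+}\}$ if the buyer proposes.

The resulting expected payoff vector is continuous in $(x,\tau)$. It lies in $\Delta_T$, because prices are at most $v_j+\delta x_j(T+e)\le V$ and the PRM is budget-feasible. The rule for $\tau$ has a closed graph and nonempty convex values. Kakutani's theorem [7] gives a fixed point $(x,\tau)$, and we set $x(T)=x$.

This fixed point is implemented as follows. Responders accept strictly profitable offers and reject strictly unprofitable ones. On a forbidden link, or if $\bar p_e<\underline p_e$, the proposer passes. On an allowed link with $\bar p_e>\underline p_e$, she names the other party's reservation price, which is accepted. At equality the buyer is indifferent, and she randomizes so that trade has probability $\tau_e$.

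This behavior is optimal on allowed links. It remains to prove that $\bar p_e<\underline p_e$ on forbidden links.

**Step 2: upper bounds at every tree.** Let $Z$ be the expected discounted sum of all future payments. The non-holders' utilities are nonnegative and sum to at most $V-Z+N\zeta Z$. Hence $Z\le2V$, and $y_a\le2V$ for every holder $a$. Every holder other than $r$ thus has continuation utility $o(1)$. Consequently $\bar p_e\le v_j+o(1)$ on every link $e=(i,j)$, and $j$ never pays more than $v_j+o(1)$.

Define $\Phi_a(T)$ as the maximum, over spanning trees extending $T$, of $\sum_m w_{d_m}v_m$. The sum runs over the present non-holders who become descendants of $a$. The bound on prices gives

$$
y_a(T)\le\Phi_a(T)+o(1). \tag{7}
$$

**Step 3: the upper bound at ordered trees.** Let $T$ be ordered, and let $C$ be a market with deepest seller $s=s(C)$. Let $\Phi(C)$ be the maximum of $\sum_{m\in C}w_{d_m}v_m$ over all ways of attaching $C$ to $T$.

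Since $C$ is connected, it can be attached entirely below $s$. This yields at least $V(C)-\eta^{d_s+1}NH\ge V(C)-\eta^{d_s}/2$. If another current seller supplies some buyer, that buyer has depth at most $d_s$, so the sum is at most $V(C)-\eta^{d_s}$. Such an attachment falls short of $\Phi(C)$ by at least $\gamma=\eta^N/2$. Therefore

$$
\Phi_a(T)=\sum_{C:\ a\preceq s(C)}\Phi(C),
$$

and we obtain three facts.

- **(F1)** For a forbidden link $e=(i,j)$, we have $w_ev_j+\Phi_i(T+e)\le\Phi_i(T)-\gamma$.
- **(F2)** For an allowed link $e=(s,j)$, the tree $T+e$ is ordered, by Lemma 2. The difference $\Phi_a(T)-\Phi_a(T+e)$ has a common value $D_e$ for all $a\preceq s$, and it is zero for the other holders of $T$.
- **(F3)** Every market has an allowed link $e=(s,j)$ with $D_e=w_ev_j$. Any link used by an optimal attachment has this property.

**Step 4: payoffs at ordered trees.** We show by induction on the number of non-holders that, at every ordered $T$,

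$$
x_j(T)=o(1)\ \text{ for non-holders } j,\qquad y_a(T)=\Phi_a(T)+o(1)\ \text{ for holders } a. \tag{8}
$$

The statement is trivial when everyone holds the data. Let $E$ be the number of edges of $G$.

*Non-holders.* A non-holder $j$ has at most one allowed link. If she has none, the claim follows from the induction hypothesis. Otherwise call it $e=(s,j)$, and put $S=\max\{\bar p_e-\underline p_e,0\}$. Let $A$ be the probability of a sale on another link in the current period. The payoff equations and the induction hypothesis give

$$
(1-\delta+\delta A)\,x_j=\frac{(1-\theta)S}{E}+\delta A\cdot o(1),\qquad
(1-\delta+\delta A)\,y_s\ge\frac{\theta w_eS}{E}.
$$

The inequality drops the nonnegative payoff of $s$ after sales on other links. Combining the two,

$$
x_j\le\frac{(1-\theta)\,y_s}{\theta w_e}+o(1)=o(1).
$$

*Deepest sellers.* Take the deepest sellers of the markets in order of decreasing depth. We show that each such $s$ has $y_s\ge\Phi_s(T)-o(1)$. Consider her normalized payoff in three events.

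- The link $e=(s,j)$ from (F3) is drawn and $s$ proposes. Since $x_j=o(1)$, we have $\bar p_e\ge v_j-o(1)>0$. Her payoff is at least $w_e\bar p_e+\delta y_s(T+e)\ge\Phi_s(T)-o(1)$.
- A strict descendant $s'$ of $s$ sells on a link $e'$ at price $p$. She does so only if $w_{e'}p+\delta y_{s'}(T+e')\ge\delta y_{s'}(T)$. The bound is already known for $s'$, so $w_{e'}p\ge D_{e'}-o(1)$. By (F2), $s$ gets at least $\Phi_s(T)-o(1)$.
- A holder outside $\mathrm{Subtree}(s)$ sells. By (F2) and induction, $s$ gets at least $\Phi_s(T)-o(1)$.

These events have total probability $A'\ge\theta/E$. In all other events there is either no sale or a voluntary sale by $s$, so she gets at least $\delta y_s$. Thus

$$
y_s\ge A'\big(\Phi_s(T)-o(1)\big)+(1-A')\,\delta y_s .
$$

Since $y_s\le2V$ and $(1-\delta)/A'=o(1)$, the bound follows.

*All holders.* Let $R(C)$ be the expectation of $\sum_{m\in C}\delta^{t_m}w_{d_m}p_m$, taken over those who buy. Step 2 gives $R(C)\le\Phi(C)+o(1)$. Only allowed links are used, so $y_a=\sum_{C:\,a\preceq s(C)}R(C)$. The lower bound on $y_{s(C)}$ now forces $R(C)=\Phi(C)+o(1)$ for every $C$. This proves (8).

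**Step 5: forbidden links are unprofitable.** Let $e=(i,j)$ be forbidden at $T$. By Step 2, (7) applied at $T+e$, (F1) and (8),

$$
w_e\bar p_e+\delta y_i(T+e)\le w_ev_j+\Phi_i(T+e)+o(1)\le\Phi_i(T)-\gamma+o(1)<\delta y_i(T)
$$

for small $\zeta$. Hence $\bar p_e<\underline p_e$, and the profile is a Markov perfect equilibrium.

The initial tree is ordered, and play remains at ordered trees. While a non-holder remains, (8) gives $y_r>0$, so a sale has positive probability in each period. Everyone therefore buys almost surely, and the final tree is a DFS tree by Lemma 2. Finally, since $V\ge1$ and $\eta\le\varepsilon/2$,

$$
x_r\ge(1-N\zeta)\big((1-\eta)V-o(1)\big)\ge(1-\varepsilon)V
$$

for small $\zeta$. ∎
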